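# A SHARP COMPUTATIONAL THRESHOLD FOR ASYNCHRONOUS NONLINEAR MULTISPLITTING AOR ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Wang and Evans proved local convergence of asynchronous multisplitting AOR iterations, in which a processor may sweep any subset of its unknowns, for $0\le r\le\omega<2/(1+\rho)$. Here $\rho\in(0,1)$ bounds the spectral radius of the absolute Jacobi matrix at the solution. Keeping their bound on $\omega$, we determine how far $r$ can be raised for compatible splittings that retain the diagonal. Put $\bar\omega=\max\{1,\omega\}$. For symmetric Jacobians, local convergence under all schedules holds whenever $\bar\omega+\rho r\le2$. For every fixed rational triple $(\rho,\omega,r)$ with $\bar\omega+\rho r>2$, deciding convergence under all schedules is coNP-complete, already for linear systems with a symmetric M-matrix. It is even NP-hard to distinguish contraction by a fixed factor from geometric divergence under bounded delays. Without symmetry, the same transition occurs at $(1-\rho)\bar\omega+2\rho r=2$.

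## 1. Introduction

Let $x^*$ be a solution of the nonlinear system

$$F(x)=0,\qquad F:\mathcal D\subset R^n\to R^n. \tag{1.1}$$

Cover $\{1,\dots,n\}$ by sets $J_1,\dots,J_\alpha$, one for each processor. A nonlinear multisplitting of $F$ (see [9]) consists of

a) maps $f^{(i)}:\mathcal D\times\mathcal D\to R^n$ with $f^{(i)}(x;x)=F(x)$;

b) nonnegative matrices $E_i=\mathrm{diag}(e^{(i)}_1,\dots,e^{(i)}_n)$ with sum $I$ and with $e_m^{(i)}=0$ for $m\notin J_i$.

Write $A=F'(x^*)=D-B$, where $D=\mathrm{diag}(A)$, and let $\rho_A=\rho(|D|^{-1}|B|)$.

Bai, Wang and Evans [2] based two asynchronous accelerated overrelaxation (AOR) methods on such splittings. In contrast with the earlier model [13], a processor may sweep an arbitrary subset of its block and read each unknown with its own delay. For H-matrices $A$ and compatible splittings, they proved local convergence under all admissible schedules when

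$$0\le r\le\omega<\frac{2}{1+\rho_A}. \tag{1.2}$$

Their Table V also experiments with $r>\omega$, about which their theorems say nothing.

For a single iteration matrix $T$, Chazan and Miranker [6] showed that convergence under all schedules is equivalent to $\rho(|T|)<1$. This can be tested in polynomial time, and it remains the usual way to find safe parameters; see [7]. In the model of [2], however, each of exponentially many subsets has its own iteration matrix. We show that this is harmless up to an explicit boundary in the parameter plane, and makes the convergence question intractable immediately beyond it.

For $0<\rho<1$ and $0<\omega<2/(1+\rho)$, put

$$\bar\omega=\max\{1,\omega\},\qquad r_0=\frac{2-(1-\rho)\bar\omega}{2\rho},\qquad r_1=\frac{2-\bar\omega}{\rho}. \tag{1.3}$$

Then $r_1-\bar\omega=2(r_0-\bar\omega)>0$. Under the compatibility condition (C) of Section 2, our results are as follows.

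- If $\rho_A\le\rho$, both methods converge locally for $0\le r\le r_0$. If $|A|$ is also symmetric, they converge locally for $0\le r\le r_1$ (Theorems 1 and 2).
- For any fixed rational parameters with $r>r_0$, deciding convergence is coNP-complete on M-matrices with $\rho_A\le\rho$. For $r>r_1$ the same holds on symmetric M-matrices (Theorem 3).

For example, with $\rho=1/2$ and $\omega=1$, the range $r\le1$ of (1.2) extends to $r\le3/2$, and to $r\le2$ in the symmetric case. Past these values there are divergent systems, and unless P = NP no polynomial-time test can recognize exactly the convergent ones.

Some of the ingredients are known. Cvetković and Herceg [8] enlarged the convergence domain of sequential AOR for H-matrices. The estimate giving $r_0$ is of that classical kind, and we claim no novelty for it. The criterion in Theorem 1 adapts the arguments of [2], [6] and [3, Section 6.3] to families of matrices with independently chosen rows, as studied by Blondel and Nesterov [4]. Hardness is known for products from arbitrary input families of matrices [12] and for succinctly described discrete asynchronous dynamics [10]. Here the input is one M-matrix, and the method and its parameters are fixed. Recent rate estimates such as [5] concern random update orders, which is a different question. To our knowledge, the exact bound $r_1$ and both hardness thresholds are new.

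## 2. The Asynchronous Method Models

Assume that each $f^{(i)}$ is continuously differentiable near $(x^*;x^*)$. Put $M_i=(M^{(i)}_{mj})=\partial_2f^{(i)}(x^*;x^*)$, and assume $M^{(i)}_{mm}\ne0$. Throughout, $r\ge0$ and $\omega>0$.

A *schedule* consists of sets $J_i(p)\subseteq J_i$ and reading times $0\le s_m^{(i)}(p)\le p$, for $p=0,1,\dots$. It is *admissible* if

a) each $m\in J_i$ belongs to infinitely many of the sets $J_i(p)$;

b) at every step some $J_i(p)$ is nonempty;

c) all reading times tend to infinity with $p$.

**Method I.** At step $p$, processor $i$ takes $S=J_i(p)$ and reads the vector $y$ with $y_m=x_m^{s_m^{(i)}(p)}$. For $m\in S$, in increasing order, it finds the root $\hat x_m$ near $x_m^*$ of

$$f_m^{(i)}(y;\tilde x_1,\dots,\tilde x_{m-1},\hat x_m,y_{m+1},\dots,y_n)=0. \tag{2.1}$$

Here $\tilde x_j=y_j+r(\hat x_j-y_j)$ for $j\in S$, and $\tilde x_j=y_j$ otherwise. The processor proposes $x_m^{i,p}=y_m+\omega(\hat x_m-y_m)$ for $m\in S$, and $x_m^{i,p}=x_m^p$ for $m\notin S$. The next iterate is $x^{p+1}=\sum_iE_ix^{i,p}$.

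**Method II.** Equation (2.1) is replaced by

$$\hat x_m=y_m-\frac{f_m^{(i)}(y;u)}{H^{(i)}_{mm}(y;u)},\qquad u=(\tilde x_1,\dots,\tilde x_{m-1},y_m,\dots,y_n),$$

where $H^{(i)}_{mm}$ is continuous at $(x^*;x^*)$ and takes the value $M^{(i)}_{mm}$ there.

We use the following compatibility condition. It follows from hypothesis (4.5) of [2] when each splitting retains the diagonal of $A$.

**(C)** $M^{(i)}_{mm}=a_{mm}$, and $M^{(i)}_{mj}$ lies between $0$ and $a_{mj}$ whenever $j<m$ and $j,m\in J_i$.

For a linear system $F(x)=A(x-x^*)$, the *standard splitting* is $\alpha=1$, $f^{(1)}(x;y)=F(y)$. It satisfies (C).

## 3. Preliminary Lemmas

Let $\mathbf e_m$ denote the $m$-th unit row vector. For $m\in S\subseteq J_i$, define row vectors $k_m=k_m^{i,S}$ and $t_m=t_m^{i,S}$ recursively by

$$k_m=\mathbf e_m-\frac1{M^{(i)}_{mm}}\Big[\mathbf e_mA+r\sum_{j\in S,\ j<m}M^{(i)}_{mj}(k_j-\mathbf e_j)\Big],\qquad t_m=(1-\omega)\mathbf e_m+\omega k_m. \tag{3.1}$$

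Since $\partial_1f^{(i)}+\partial_2f^{(i)}=A$ at $(x^*;x^*)$, induction on $m$ gives, for both methods,

$$x_m^{i,p}-x_m^*=t_m^{i,S}(y-x^*)+o(\|y-x^*\|). \tag{3.2}$$

For Method I this uses the implicit function theorem. For Method II it uses the first-order expansion of $f_m^{(i)}$ and the continuity of $H^{(i)}_{mm}$. If the maps $f^{(i)}$ are affine, Method I has no remainder in (3.2).

Call $t_m^{i,S}$ *active* if $e_m^{(i)}>0$. For $v\ge0$, let $\Phi(v)_m$ be the maximum of $|t_m^{i,S}|v$ over the active rows with index $m$. Put

$$\sigma=\inf\{\lambda:\ \Phi(v)\le\lambda v\ \text{ for some }v>0\}.$$

A *selection* is a matrix $T$ whose $m$-th row is an active row with index $m$, for every $m$.

**Lemma 1.** *If $0\ne w\ge0$ and $\Phi(w)\ge\lambda w$, then $\sigma\ge\lambda$. Moreover, every selection satisfies $\rho(|T|)\le\sigma$, and some selection satisfies $|T|w=\sigma w$ for a vector $0\neq w\ge0$.*

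*Proof.* The map $\Phi$ is continuous, monotone and positively homogeneous. Suppose $\Phi(v)\le\lambda'v$ with $v>0$. Scale $w$ so that $w\le v$, with equality in some coordinate. That coordinate shows $\lambda\le\lambda'$. Also $|T|v\le\Phi(v)$ gives $\rho(|T|)\le\lambda'$.

For $\varepsilon>0$, Brouwer's theorem gives $v_\varepsilon>0$ in the unit simplex with $\Phi(v_\varepsilon)+\varepsilon\mathbf 1=\lambda_\varepsilon v_\varepsilon$. Thus $\lambda_\varepsilon\ge\sigma$. A limit point as $\varepsilon\to0$ satisfies $\Phi(w)=\lambda w$ with $\lambda\ge\sigma$, and $\lambda=\sigma$ by the first assertion. Now select rows that attain the maxima in $\Phi(w)$. ∎

Write $\mathrm{ind}(G)$ for the independence number of a graph $G$. We quote the following consequence of the PCP theorem [1] and the bounded-degree reductions of [11].

**Lemma 2.** *There are an integer $\Delta\geq 1$ and rationals $0<\beta_0<\beta_1<1$ such that, for graphs $G$ with $\nu$ vertices and maximum degree at most $\Delta$, it is NP-hard to distinguish $\mathrm{ind}(G)\ge\beta_1\nu$ from $\mathrm{ind}(G)\le\beta_0\nu$.*

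Replacing $G$ by $\nu$ disjoint copies of itself, we may assume that $\nu$ is a square.

## 4. Convergence Analysis of Methods I and II

**Theorem 1.** *If $\sigma<1$, there is a neighbourhood of $x^*$ from which both methods converge to $x^*$ under every admissible schedule. If the maps $f^{(i)}$ are affine and $\sigma\ge1$, then Method I fails to converge to $x^*$ for some admissible schedule and some starting points arbitrarily near $x^*$.*

*Proof.* **Part I.** Suppose $\sigma<\lambda<1$. There are finitely many pairs $(i,S)$. By (3.2), there are therefore $v>0$ and $\delta>0$ with the following property. If $|y-x^*|\le av$ and $a\le\delta$, then all sweeps are defined, and each proposal belonging to an active row has error at most $\lambda av_m$.

Put $\iota_m^p=\sum_{i:\,m\in J_i(p)}e_m^{(i)}$. If all vectors read at step $p$ satisfy $|y-x^*|\le av$, then

$$|x_m^{p+1}-x_m^*|\le\iota_m^p\lambda av_m+(1-\iota_m^p)|x_m^p-x_m^*|. \tag{4.1}$$

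Hence iterates started in the box $|x-x^*|\le\delta v$ stay there.

Suppose that $|x^p-x^*|\le av$ for all large $p$, with $0<a\le\delta$. Then (4.1) applies for all large $p$. Admissibility gives $\sum_p\iota_m^p=\infty$, so $\limsup_p|x_m^p-x_m^*|\le\lambda av_m$. We may thus replace $a$ by $(1+\lambda)a/2$. Repeating this proves convergence.

**Part II.** Suppose that the maps are affine and $\sigma\ge1$. If $A$ is singular, start at another nearby solution; the iterates are then constant. Otherwise take $T$ and $w$ from Lemma 1. Call an interval of time *$a$-wide* if, for each $j$, it contains times $p_j^+$ and $p_j^-$ with

$$x_j^{p_j^+}-x_j^{p_j^-}\ge aw_j.$$

Choose $x^0$ so that $F(x^0)$ has no zero component. Update each unknown once, alone, reading $x^0$ and using a processor of positive weight. Every component changes, so this first interval is $a_0$-wide for some $a_0>0$.

Given an $a$-wide interval, treat each row $m$ of $T$ in turn. Form $y^+$ by reading $x_j$ at time $p_j^+$ if $T_{mj}\ge0$, and at time $p_j^-$ otherwise. Form $y^-$ by the opposite choices. The sweep that realizes row $m$ gives two proposals for $x_m$, whose difference is

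$$\mathbf e_mT(y^+-y^-)\ge a\,\mathbf e_m|T|w\ge aw_m. \tag{4.2}$$

Let the corresponding processor repeat this sweep alone, first with data $y^+$ and then with data $y^-$. In each case $x_m$ tends to the proposal, and it reaches the proposal in one step if the weight is 1. So for any $a'<a$, finitely many steps produce a new $a'$-wide interval. Close that interval with one step in which every processor sweeps its whole block using current values.

We can keep all widths above $a_0/2$ in this way. The resulting schedule is admissible, and the iterates do not converge. ∎

From now on, put

$$\theta=\frac2{\bar\omega}-1,\qquad\mu=\max\Big\{1,\frac{2r}{\bar\omega}-1\Big\}.$$

Then

$$|1-\omega|+\omega\theta=1,\qquad |1-r|+r\theta\le\mu, \tag{4.3}$$

with equality in the second relation when $r\ge\bar\omega$. The conditions $\rho<1$ and $\omega<2/(1+\rho)$ together say that $\rho<\theta$. In that case, for $\chi\in\{0,1\}$,

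$$r\le r_\chi\iff\rho(\mu+\chi)\le(1+\chi)\theta. \tag{4.4}$$

**Theorem 2.** *Assume (C).*

*(a) If $\sigma<1$, then $A$ is an H-matrix and $\omega<2/(1+\rho_A)$.*

*(b) Let $\rho_A\le\rho$, $0<\rho<1$ and $\omega<2/(1+\rho)$. Then $\sigma<1$ if $r\le r_0$. If $|A|$ is symmetric, then $\sigma<1$ if $r\le r_1$.*

*Proof.* The sweeps $S=\{m\}$ give a selection with $|T|=|1-\omega|I+\omega|D|^{-1}|B|$. Lemma 1 now gives (a).

For (b), let $\mathsf L$ and $\mathsf U$ be the strictly lower and upper parts of $|A|$, and put $Q=|D|^{-1}(\mu\mathsf L+\mathsf U)$. We first show that $\rho(Q)<\theta$. This is clear if $\mu=1$ or $\rho(Q)=0$. Otherwise, pass to an irreducible principal submatrix of $Q$ with the same spectral radius.

This submatrix has a nonzero entry above the diagonal. Strict monotonicity of the Perron root therefore gives $\rho(Q)<\mu\rho$. By (4.4), this settles the case $r\le r_0$.

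If $|A|$ is symmetric, the submatrix is diagonally similar to $\tilde Q=\mu\tilde L+\tilde L^T$, where $\tilde L\ge0$ is strictly lower triangular and $\|\tilde L+\tilde L^T\|_2\le\rho$. Its positive unit Perron vector $u$ satisfies

$$\rho(Q)=u^T\tilde Qu=\frac{1+\mu}2\,u^T(\tilde L+\tilde L^T)u\le\frac{1+\mu}2\rho.$$

Equality would force $(\tilde L+\tilde L^T)u=\rho u$. Since $\tilde Q$ and $\tilde L+\tilde L^T$ have the same first row, it would follow that $\rho(Q)=\rho$, contrary to $\mu>1$. The inequality is thus strict, and (4.4) settles the case $r\le r_1$.

Choose $v>0$ with $Qv<\theta v$. We prove $|k_m|v\le(Qv)_m$ by induction on $m$. In $-a_{mm}k_m$, an index $j\in S$ with $j<m$ contributes

$$(a_{mj}-M^{(i)}_{mj})\mathbf e_j+M^{(i)}_{mj}\big((1-r)\mathbf e_j+rk_j\big).$$

By (C), (4.3) and the induction hypothesis, the modulus of this row, applied to $v$, is at most $\mu|a_{mj}|v_j$. Every other $j\ne m$ contributes $a_{mj}\mathbf e_j$. This proves the claim. Hence $|t_m|v<(|1-\omega|+\omega\theta)v_m=v_m$ for every active row, and $\sigma<1$. ∎

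## 5. Construction of the Hard Systems

Let $\mathcal M_0(\rho)$ be the class of rational matrices $I-B$ with $B\ge0$, zero diagonal in $B$, and $\rho(B)\le\rho$. Let $\mathcal M_1(\rho)$ consist of its symmetric members.

Fix $\chi\in\{0,1\}$ and rational $\rho,\omega,r$ with $0<\rho<\theta$ and $r>r_\chi$. Then $r>1$ and $\mu=r-1+r\theta>1$. We use the standard splitting. For a matrix $I-C$, where $C$ has zero diagonal, (3.1) becomes

$$k_m^S=\sum_jc_{mj}\phi_j,\qquad\phi_j=\begin{cases}(1-r)\mathbf e_j+rk_j^S,&j\in S,\ j<m,\\ \mathbf e_j,&\text{otherwise.}\end{cases} \tag{5.1}$$

The matrix built from a graph $G$ has two parts joined in a cycle. One is a butterfly network of $N$ levels, which amplifies errors. The other contains a row whose largest norm, over all sweeps, measures $\mathrm{ind}(G)$. The amplification lets us make the second part so weak that it barely affects $\rho(B)$.

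The integer $N$ will be a large constant. All $O(\cdot)$ terms refer to $N\to\infty$ and are uniform in $G$, $S$ and $m$.

**The levels.** By (4.4), we can choose a rational $b$ slightly larger than $\theta/(\mu+\chi)$ such that

$$(1+\chi)b<\rho,\qquad b(\mu+\chi)>\theta,\qquad q^*:=\frac{2\chi\mu b^2}\theta<\frac\theta2. \tag{5.2}$$

For the last inequality, use $4\mu<(\mu+1)^2$. Define

$$\lambda_{N+1}=0,\qquad q_\ell=\chi b\lambda_{\ell+1}\quad(1\le\ell\le N),\qquad\lambda_\ell=\frac{\mu b}{\theta-q_\ell}\quad(2\le\ell\le N).$$

Downward induction gives $0\le q_\ell\le q^*$.

The numbers $\lambda_N,\lambda_{N-1},\dots$ are successive iterates, from $0$, of the nondecreasing map $t\mapsto\mu b/(\theta-\chi bt)$. These iterates are nondecreasing and bounded, and their limit $\lambda>0$ satisfies $b(\mu/\lambda+\chi\lambda)=\theta$. For $0<\lambda\le1$, the left side is at least $b(\mu+\chi)>\theta$. Hence $\lambda>1$.

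Put $y_1=1$ and $y_\ell=\lambda_2\cdots\lambda_\ell$. Then $y_N$ grows exponentially with $N$, and for large $N$,

$$y_N\ge N^{\Delta+6}. \tag{5.3}$$

Let $K=N^2$ and $V_\ell=\{\ell\}\times\{1,\dots,K\}^N$ for $1\le\ell\le N$. Call $(\ell,\zeta)$ and $(\ell-1,\zeta')$ *neighbours* if $\zeta$ and $\zeta'$ agree outside coordinate $\ell$. Each node has $K$ neighbours in each adjacent level.

**The graph.** Let $G$ be as in Lemma 2, with vertex set $W$. Compute greedily a proper colouring $h:W\to\{1,\dots,\Delta+1\}$, and list $W$ in order of nonincreasing colour. Let $d_u$ be the number of neighbours of $u$ that come later in this list. Put

$$c=\min\Big\{\frac\theta\Delta,\frac{\mu-1}{2r}\Big\},\qquad c'=\frac{\mu-1}{2r}-c\in[0,1).$$

Choose a rational $\kappa>0$ and a number $\gamma>0$ with

$$\kappa(\mu+\theta+2rc\theta\beta_0)\le\theta\exp(-2\gamma),\qquad\kappa(\mu+\theta+2rc\theta\beta_1)\ge\theta\exp(2\gamma). \tag{5.4}$$

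**The matrix.** Add four indices, and order the unknowns as

$$z_1,\ V_1,\ \dots,\ V_N,\ z_2,\ W,\ z_3,\ z_4.$$

Define a nonnegative matrix $\bar C$ by the following table. All other entries are zero.

| Row | Column | Entry |
|---|---|---|
| $x\in V_\ell$, $\ell\ge2$ | each neighbour in $V_{\ell-1}$ | $(\theta-q_\ell)/(\mu K)$ |
| $x\in V_\ell$, $\ell<N$ | each neighbour in $V_{\ell+1}$ | $q_\ell/K$ |
| $x\in V_1$ | $z_4$ | $\theta-q_1$ |
| $z_1$ | each $x\in V_N$ | $\theta/K^N$ |
| $z_3$ | $z_1$ | $\theta/\mu$ |
| $u\in W$ | each later neighbour in $G$ | $c$ |
| $u\in W$ | $z_3$ | $\theta-cd_u$ |
| $z_2$ | each $u\in W$ | $\theta c'/\nu$ |
| $z_2$ | $z_3$ | $\theta(1-c')$ |
| $z_4$ | $z_2$ | $\kappa$ |
| $z_4$ | each $u\in W$ | $\kappa\theta/\nu$ |

Call the entries in the last nine lines *links*, and let $C'$ be the matrix that they form. Assign heights by

$$g(z_4)=0,\quad g|_{V_\ell}=\ell,\quad g(z_1)=N+1,\quad g(z_3)=N+2,\quad g(u)=N+2+h(u),\quad g(z_2)=N+\Delta+4.$$

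With $\Gamma=y_NK^{N/2}$, define a positive diagonal matrix $\Lambda$ by $\Lambda_x=y_\ell$ for $x\in V_\ell$, and

$$\Lambda_j=\Gamma N^{N-g(j)}\quad(j=z_1,z_2,z_3),\qquad\Lambda_u=\frac{\Gamma N^{N-g(u)}}{\sqrt\nu}\quad(u\in W),\qquad\Lambda_{z_4}=\Gamma N^{-\Delta-5}.$$

Finally, put

$$Y=\Lambda C'\Lambda^{-1},\qquad Z=\Lambda^{-1}Y^T\Lambda,\qquad C=\bar C+Z,\qquad B=\Lambda C\Lambda^{-1},\qquad A_G=I-B.$$

A positive diagonal similarity only rescales the iterates. Hence $A_G$ and $I-C$ have the same $\sigma$.

**Lemma 3.** *We have $\|Z\|_\infty=O(N^{-2})$. For all large $N$, independently of $G$, we have $A_G\in\mathcal M_\chi(\rho)$.*

*Proof.* Let $n_j$ equal $K^N$ on the levels, $\nu$ on $W$, and 1 on $z_1,\dots,z_4$. Every link $(i,j)$ satisfies

$$\Lambda_i^2/\Lambda_j^2\le N^{-2}n_j/n_i.$$

For the links from $V_1$ to $z_4$ this follows from (5.3). For the others it follows directly from the definition of $\Lambda$.

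Since $Z_{ji}=c'_{ij}\Lambda_i^2/\Lambda_j^2$, where $c'_{ij}$ denotes an entry of $C'$, the $j$-th row sum of $Z$ is at most $N^{-2}\sum_ic'_{ij}n_j/n_i$. By the table, the last sum is at most $2\theta+\kappa$. This proves the first assertion.

We have $B=B_0+Y+Y^T$. Here $B_0$ has the entry $b/K$ from each level node to each lower neighbour, and $\chi b/K$ to each upper neighbour. Thus $B$ is rational and nonnegative, has zero diagonal, and is symmetric when $\chi=1$. The row and column sums of $B_0$ are at most $(1+\chi)b$. Also

$$\|Y\|_2^2=\rho(Y^TY)=\rho(ZC')\le\|Z\|_\infty\|C'\|_\infty=O(N^{-2}).$$

Therefore $\rho(B)\le\|B\|_2\le(1+\chi)b+O(N^{-1})<\rho$. ∎

Let $k_m^S,t_m^S$ be the rows belonging to $I-C$, and let $\bar k_m^S,\bar t_m^S$ be those belonging to $I-\bar C$.

**Lemma 4.** *For all $m\in S$, we have $\|k_m^S-\bar k_m^S\|_1=O(N^{-2})$.*

*Proof.* Let $L_S$ be the strictly lower part of $C$, restricted to $S\times S$. By (5.1),

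$$k_m^S-\mathbf e_m=\mathbf e_m\sum_{l\ge0}(rL_S)^l(C-I).$$

Consider first $m\notin V_2\cup\dots\cup V_N$. The rows $z_1$, $z_2$ and $V_1$ of $C$ have no entries below the diagonal. The entries below the diagonal in a row $u\in W$ lead to $z_2$ or to vertices of larger colour. Those in rows $z_3$ and $z_4$ lead into $\{z_1,z_2\}\cup V_1\cup W$. So only the powers $l\le\Delta+2$ contribute, and the same is true for $\bar C$. Both matrices have bounded $\infty$-norms, so Lemma 3 gives the estimate.

For $m\in V_1\cup\dots\cup V_{N-1}$, the two rows coincide. For $m\in V_N$, they differ by $Z_{mz_1}\phi_{z_1}$, whose 1-norm is $O(N^{-2})$. ∎

**Lemma 5.** *We have*

$$\max_{S\ni z_4}\|\bar k_{z_4}^S\|_1=\kappa\Big(\mu+\theta+2rc\theta\,\frac{\mathrm{ind}(G)}\nu\Big).$$

*Proof.* Let $\delta$ and $\delta_u$ be the indicators of $z_2\in S$ and $u\in S$. Let $a_u$ count the earlier neighbours of $u$ that lie in $S$.

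The rows $z_2$ and $W$ of $\bar C$ have entries only above the diagonal, and each has sum $\theta$. By (5.1), the entries of $\bar k^S_{z_4}/\kappa$ are

$$1-r\delta\ \text{ at }z_2,\qquad\frac\theta\nu(1-r\delta_u+r\delta c'+rca_u)\ \text{ at }u\in W,$$

together with a nonnegative entry at $z_3$. The sum of all entries is

$$1+\theta-r(1-\theta)\Big(\delta+\frac\theta\nu\sum_u\delta_u\Big).$$

Add twice the moduli of the negative entries, and use $2(r-1)-r(1-\theta)=\mu-1$. This gives

$$\frac{\|\bar k^S_{z_4}\|_1}\kappa=1+\theta+(\mu-1)\delta+\frac\theta\nu\sum_{u\in S\cap W}\max\{\mu-1-2r\delta c'-2rca_u,\ -r(1-\theta)\}.$$

If $\delta=0$, this is at most $1+\theta+\theta(\mu-1)\le\mu+\theta$.

If $\delta=1$, the first argument of the maximum is $2rc(1-a_u)$. A summand then equals $2rc$ when $a_u=0$, and is nonpositive otherwise. The vertices of $S$ with $a_u=0$ form an independent set, which proves the upper bound. Equality holds when $z_2\in S$ and $S\cap W$ is a maximum independent set. ∎

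## 6. Complexity Analysis of Method I

**Theorem 3.** *Let $\chi\in\{0,1\}$, and fix rational numbers with*

$$0<\rho<1,\qquad0<\omega<\frac2{1+\rho},\qquad r>r_\chi.$$

*For linear systems with matrix in $\mathcal M_\chi(\rho)$ and the standard splitting, it is coNP-complete to decide whether Method I converges from every starting point under every admissible schedule.*

*Moreover, there are constants $\eta>0$ and $d$, depending only on $\chi,\rho,\omega,r$, such that it is NP-hard to distinguish the following two cases.*

*(i) $\sigma\le1-\eta$.*

*(ii) $\sigma\ge1+\eta$, and some run satisfies $\limsup_p\|x^p-x^*\|^{1/p}>1$, although all its delays are at most $d$ and it updates every unknown in any $d$ consecutive steps.*

*Proof.* By Theorem 1 and linearity, convergence is equivalent to $\sigma<1$. By Lemma 1, its failure is certified by $n$ subsets whose selection has $\rho(|T|)\ge1$. The rows of $T$ are obtained by solving triangular systems. The inequality holds exactly when some leading principal minor of $I-|T|$ is nonpositive. The problem is therefore in coNP.

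For hardness we use the matrices $A_G$. Put $\xi=\exp(\gamma/N)$, and fix $0<\varepsilon<(\theta-2q^*)\gamma$. Taylor expansion shows that, for large $N$ and all $0\le q\le q^*$,

$$(\theta-q)\xi^{-1}+q\xi\le\theta-\frac\varepsilon N,\qquad(\theta-q)\xi+q\xi^{-1}\ge\theta+\frac\varepsilon N. \tag{6.1}$$

Take $N\ge2(\Delta+4)$, so that $0\le g\le3N/2$, and put

$$v_j=\xi^{g(j)},\qquad w_j=\xi^{-g(j)},\qquad\eta=\frac{\omega\varepsilon}{2N}.$$

All entries of $v$ and $w$ lie between $\exp(-2\gamma)$ and $\exp(2\gamma)$.

Two observations will be used in both directions.

- For $m\in\{z_1,z_2,z_3\}\cup W$, the row $\bar k_m^S$ is supported on heights at most $g(m)-1$, and $\|\bar k_m^S\|_1\le\theta$. Equality holds for every $S$ when $m\ne z_3$. For $m=z_3$ it holds when $z_1\in S$, because then $\|\phi_{z_1}\|_1=r-1+r\theta=\mu$.
- The row $\bar k^S_{z_4}$ is supported on heights between $N$ and $3N/2$.

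The rest of the proof has three parts.

**Part I.** *If $\mathrm{ind}(G)\le\beta_0\nu$, then $\sigma\le1-\eta$.*

We claim that, for all $m\in S$,

$$|\bar k_m^S|v\le(\theta-\varepsilon/N)v_m. \tag{6.2}$$

For $m\in\{z_1,z_2,z_3\}\cup W$, use the first observation and (6.1) with $q=0$. For $m=z_4$, Lemma 5 and (5.4) bound the left side by $\theta\exp(-2\gamma+3\gamma/2)$. Since $v_{z_4}=1$, this suffices for large $N$.

On the levels, use induction on $\ell$. If (6.2) holds on $V_{\ell-1}$, each lower neighbour $x'$ satisfies $|\phi_{x'}|v\le\mu v_{x'}$. Hence, for $x\in V_\ell$,

$$|\bar k_x^S|v\le(\theta-q_\ell)\xi^{\ell-1}+q_\ell\xi^{\ell+1}.$$

For $\ell=1$ this holds directly, because $v_{z_4}=1$. Now (6.1) gives (6.2).

By Lemma 4 and (4.3), for large $N$,

$$|t_m^S|v\le\Big(1-\frac{\omega\varepsilon}N+O(N^{-2})\Big)v_m\le(1-\eta)v_m.$$

**Part II.** *If $\mathrm{ind}(G)\ge\beta_1\nu$, some selection satisfies $|T|w\ge(1+\eta)w$.*

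Take $S=\{m\}$ for $m\in\{z_1,z_2\}\cup W$, and $S=\{z_1,z_3\}$ for $m=z_3$. For $m=z_4$, take a maximizing set from Lemma 5. In all these cases $\bar k_m^S$ has a zero $m$-th entry. The two observations, (5.4) and (6.1) give $|\bar k_m^S|w\ge(\theta+\varepsilon/N)w_m$. Therefore

$$|\bar t_m^S|w\ge(1+\omega\varepsilon/N)w_m.$$

For the level nodes, take $S=V_1\cup\dots\cup V_N$. Write $\bar k_x^S=P_x-R_x$ with $P_x,R_x\ge0$, as follows. On $V_1$, put $P_x=\mathbf e_x\bar C$ and $R_x=0$. On $V_\ell$ with $\ell\ge2$, put

$$P_x=\frac{\theta-q_\ell}{\mu K}\sum_{x'}rP_{x'}+\frac{q_\ell}K\sum_{x''}\mathbf e_{x''},\qquad R_x=\frac{\theta-q_\ell}{\mu K}\sum_{x'}\big((r-1)\mathbf e_{x'}+rR_{x'}\big).$$

Here $x'$ and $x''$ run over the lower and upper neighbours of $x$. Induction on $\ell$, using $\mu=r-1+r\theta$ and (6.1), gives

$$(P_x+R_x)w\ge(\theta-q_\ell)\xi^{1-\ell}+q_\ell\xi^{-1-\ell}\ge(\theta+\varepsilon/N)w_x. \tag{6.3}$$

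It remains to bound the cancellation between $P_x$ and $R_x$. For $x=(\ell,\zeta)$, let

$$X=\{(j,\zeta'):\ 1\le j\le N,\ \zeta'_j=\zeta_j\}.$$

A descent from level $\ell$ to level $j$ changes only the coordinates $j+1,\dots,\ell$. So $X$ contains $x$ and the support of $R_x$. That support lies on levels below $\ell$, and hence does not contain $x$.

Every contribution to $P_x$ on level $j$ ends with a step up from level $j-1$. This step spreads the contribution uniformly over the $K$ values of coordinate $j$. Since $w$ is constant on levels, $X$ carries at most the fraction $1/K$ of $P_xw$.

Apply the reverse triangle inequality on $X$ to $\bar t_x^S=(1-\omega)\mathbf e_x-\omega R_x+\omega P_x$. We obtain

$$|\bar t_x^S|w\ge|1-\omega|w_x+\omega R_xw+\omega(1-2/K)P_xw.$$

By (6.3) and $K=N^2$, the right side is at least $(1+\omega\varepsilon/N-O(N^{-2}))w_x$.

Lemma 4 now gives $|T|w\ge(1+\eta)w$ for large $N$. By Lemma 1, $\sigma\ge1+\eta$.

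**Part III.** *In the case of Part II, bounded delays suffice for geometric divergence.*

Fix $N$ large enough for all the preceding estimates; this choice does not depend on $G$. Divide the indices into groups: each nonempty colour class of $W$ is one group, and every other index is a group by itself. There are at most $NK^N+\Delta+5$ groups.

The matrix $C$ has no entries within a colour class. A single sweep of the class therefore gives each of its vertices the row selected in Part II. These rows are nonnegative outside the class. Inside it, their only possible nonzero entries are the diagonal entries $1-\omega$. Thus one pair of vectors $y^\pm$ serves the whole class in (4.2).

Run the schedule from Part II of the proof of Theorem 1, group by group. The only weight is 1, so no repetitions are needed, and the closing sweep can be omitted. Two steps per group turn an $a$-wide interval into a $(1+\eta)a$-wide one. Each interval updates every unknown and reads only from the preceding interval. Hence (ii) holds with $d=4(NK^N+\Delta+5)$.

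Finally, $A_G$ has order $NK^N+\nu+4$ and can be computed from $G$ in polynomial time. Lemmas 2 and 3 complete the proof. ∎

**Corollary.** *Fix rational $r\ge0$ and $0<\omega<2$. For rational symmetric nonsingular M-matrices with the standard splitting, convergence of Method I under all admissible schedules can be decided in polynomial time if $r\le\max\{1,\omega\}$. It is coNP-complete otherwise.*

*Proof.* If $r\le\bar\omega$, Theorem 2 shows that convergence is equivalent to $\rho_A<\theta$, which is an M-matrix test. If $r>\bar\omega$, apply Theorem 3 with a rational $\rho$ just below $\theta$; this is possible because $r_1\to\bar\omega$ as $\rho\to\theta$. The argument for membership in coNP is unchanged. ∎

We close with four remarks.

**Remark I.** Rationality is needed only to encode the input. For real parameters the same construction gives divergent real matrices, so $r_0$ and $r_1$ are the exact bounds for their classes. Theorem 3 also holds for any number of processors and any weights, if each processor has the whole index set and the same splitting. It holds for the Newton form of Method II as well, since that coincides with Method I on linear systems.

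**Remark II.** Condition (C) lies at the same boundary. Take $\alpha=1$ and $f^{(1)}(x;y)=F(x)+M(y-x)$, where $M$ is $D$ plus $\tau$ times the strictly lower part of $A$. Then (3.1) depends on $r$ and $\tau$ only through $r\tau$. For Gauss–Seidel, $r=\omega=1$, the iteration converges for every H-matrix when $0\le\tau\le1$. For each fixed rational $\tau>1$, deciding convergence is coNP-complete.

**Remark III.** Formula (4.13) of [2] expresses the derivative of a partial sweep by a row of the full-sweep matrix. It needs the lower triangular factor to be restricted to the swept subset, as in (3.1). Theorem 2 confirms that, under (C), this correction does not affect the range (1.2). Theorem 3 shows that the dependence on the subset becomes essential for larger $r$.

**Remark IV.** The hardness result concerns the worst case over matrices and schedules, and its constants are very large. It does not address the whole-block model of [13], nor does it exclude easy subclasses. For a tridiagonal Jacobian satisfying (C), such as that of the test problem in [2], the row $t_m^{i,S}$ depends only on the run of consecutive indices of $S$ that ends at $m$. There are then only $O(\alpha n^2)$ rows, and $\sigma<1$ can be tested by linear programming.

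## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM*, 45 (1998), 501–555.

[2] Z.Z. Bai, D.R. Wang and D.J. Evans, Models of asynchronous parallel nonlinear multisplitting relaxed iterations, *J. Comput. Math.*, 13 (1995), 369–386.

[3] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[4] V.D. Blondel and Yu. Nesterov, Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices, *SIAM J. Matrix Anal. Appl.*, 31 (2009), 865–876.

[5] E. Carson and Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis, arXiv:2609.15605, 2026.

[6] D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.*, 2 (1969), 199–222.

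[7] E. Chow, A. Frommer and D.B. Szyld, Asynchronous Richardson iterations: theory and practice, arXiv:2009.02015, 2020.

[8] Lj. Cvetković and D. Herceg, Convergence theory for AOR method, *J. Comput. Math.*, 8 (1990), 128–134.

[9] A. Frommer, Parallel nonlinear multisplitting methods, *Numer. Math.*, 56 (1989), 269–282.

[10] A.D. Jaggard, M. Schapira and R.N. Wright, Distributed computing with adaptive heuristics, arXiv:0910.1585, 2009.

[11] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. System Sci.*, 43 (1991), 425–440.

[12] J.N. Tsitsiklis and V.D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate, *Math. Control Signals Systems*, 10 (1997), 31–40.

[13] D.R. Wang, Z.Z. Bai and D.J. Evans, A class of asynchronous parallel nonlinear multisplitting relaxation methods, *Parallel Algorithms Appl.*, 2 (1994), 209–228.
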